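\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{A degree-free lower bound on the mixing time of the heat-bath chain
for the ferromagnetic Potts model}
\author{Claude}
\date{Autonomous unpublished manuscript}



\begin{document}

\maketitle

\begin{abstract}
We prove that the single-site heat-bath chain for the ferromagnetic $q$-state
Potts model with no external field has mixing time
$\Omega(n\ln n/\sqrt{q\ln q})$, uniformly over all graphs on $n$ vertices and all
nonnegative couplings. For fixed $q$, this gives the lower bound of order
$n\ln n$ conjectured by Ding and Peres. For fixed $\varepsilon>0$, a bound of the same
order holds from every initial state outside a set of stationary probability at most
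$\varepsilon$. We also show that the heat-bath chain for any spin system without hard
constraints, on a graph of maximum degree $\Delta$, has mixing time
$\Omega(n\ln n/\sqrt{\Delta})$. Both proofs use the absence of negative eigenvalues to
continue the chain analytically in time.
\end{abstract}

\section{Definitions and main results}\label{s:results}

Let $V$ be a set of $n\geq 2$ sites and let $S=\{1,\ldots,q\}$ be a set of
$q\geq 2$ spins. Throughout, $\pi$ is a strictly positive probability distribution
on $\Omega=S^V$. For $x\in\Omega$ and $v\in V$, write $\pi_v^x$ for the conditional
distribution of the spin at $v$, given that all other spins agree with $x$.
Let $P_v$ be the transition matrix which replaces $x_v$ by a sample from $\pi_v^x$.
The single-site \emph{heat-bath chain}, or Glauber dynamics, is the Markov chain
$(X_t)$ with transition matrix
\[ P=\frac1n\sum_{v\in V}P_v .\]
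It is ergodic, and reversible with respect to $\pi$. Define
\[ \tau_x=\min\bigl\{t\geq 0:\ \dtv(P^t(x,\cdot),\pi)\leq \tfrac14\bigr\},
\qquad \tau=\max_{x\in\Omega}\tau_x ,\]
where $\dtv$ is total variation distance. We call $\tau$ the \emph{mixing time}.
Recall that $\dtv(P^t(x,\cdot),\pi)$ is nonincreasing in $t$.

Given a finite coupling $J_{uv}\geq 0$ for each unordered pair of distinct sites, the
\emph{ferromagnetic Potts model} (with no external field) is the distribution
\begin{equation}\label{potts}
\pi(x)\ \propto\ \exp\Bigl(\sum_{\{u,v\}}J_{uv}\,\mathds{1}(x_u=x_v)\Bigr).
\end{equation}
The pairs with $J_{uv}>0$ form the underlying graph, which is arbitrary.
The case $q=2$ is the Ising model. Our main result is the following.

\begin{theorem}\label{t:potts}
For every $\varepsilon\in(0,1)$ there is a constant $c>0$, depending only on
$\varepsilon$, with the following property. For all $n,q\geq2$ and all nonnegative
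couplings, the heat-bath chain for the Potts model \eqref{potts} satisfies
\[ \pi\Bigl(\Bigl\{x\in\Omega:\ \tau_x\leq \frac{c\,n\ln n}{\sqrt{q\ln q}}\Bigr\}\Bigr)
\leq\varepsilon .\]
In particular, $\tau\geq c_0\,n\ln n/\sqrt{q\ln q}$ for an absolute constant $c_0>0$.
\end{theorem}

For fixed $q$ the order $n\ln n$ is best possible, since it is attained when all
couplings are zero.

Our second result makes no assumption on the form of the interaction. The
\emph{influence matrix} (or Dobrushin matrix) of $\pi$ is the $n\times n$ matrix $D$
with entries
\[ D(v,u)=\max\bigl\{\dtv(\pi_v^x,\pi_v^y):\ x,y\in\Omega
\text{ agree outside } u\bigr\}.\]
For $W\subseteq V$, let $D_W$ be the principal submatrix of $D$ indexed by $W$.
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the corresponding
operator norm of a matrix.

\begin{theorem}\label{t:general}
There is an absolute constant $c>0$ with the following property. Let $\pi$ be a
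strictly positive distribution on $S^V$, and suppose that $\|D\|\leq\kappa$, where
$\kappa\geq1$. Then the heat-bath chain satisfies
\[ \tau\geq \frac{c\,n\ln n}{\sqrt{\kappa}} .\]
In particular, if $\pi$ is a strictly positive Markov random field on a graph with
maximum degree $\Delta\geq1$, then $\tau\geq c\,n\ln n/\sqrt{\Delta}$.
\end{theorem}

(For the last statement, note that $D$ is then bounded entrywise by the adjacency
matrix of the graph, so $\|D\|\leq\Delta$.)

\subsection{Comparison with earlier lower bounds}\label{ss:earlier}

About $n\ln n$ steps are needed before every site has been selected. This does not by
itself bound the mixing time, because the sites which have been updated may disguise
those which have not. The first general lower bound was given by Hayes and
Sinclair~\cite{HS}. On graphs of maximum degree $\Delta\geq2$ they obtained
$\Omega(n\ln n/(\Delta\ln^2\Delta))$, and $\Omega(n\ln n/(\Delta\ln\Delta))$ when there
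are no hard constraints. They allow any local reversible update rule, and their examples
show that some dependence on $\Delta$ is necessary in that generality. For heat-bath
updates without hard constraints, Theorem~\ref{t:general} replaces $\Delta\ln\Delta$
by $\sqrt\Delta$.

Ding and Peres~\cite{DP} removed the dependence on $\Delta$ for the ferromagnetic Ising
model. They proved that $(\frac14+o(1))\,n\ln n$ steps are needed from the all-plus
state, and raised the constant to $\frac12$ in an appendix to the arXiv version.
They conjectured that an analogous bound holds for the Potts model, remarking that
new ideas would be required. Their arguments rely on monotonicity of the dynamics,
which is not available when $q\geq3$. (See Holroyd~\cite{holroyd} for the failure of
the censoring inequality in the Potts model.) Theorem~\ref{t:potts} proves the
conjectured bound for every fixed $q$, though not with a sharp constant.
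We are not aware of an earlier degree-free bound of this order for typical initial
states, even when $q=2$.

The proofs study the overlap between the initial state and the current state.
A standard coupling shows that the overlap is concentrated for about $n\ln n/\|D\|$
steps. Dyer, Greenhill and Ullrich~\cite{DGU} showed that heat-bath chains have no
negative eigenvalues. Consequently, the mean variance of the overlap extends to a bounded
analytic function of time. In Section~\ref{s:transfer} we use this to carry the
concentration well past the time at which the coupling estimate fails.

In the Potts model $\|D\|$ may be arbitrarily large. However, we show in
Section~\ref{s:influence} that a large norm can only be caused by sites whose spins
change at an exponentially small rate. If such sites are few then they can be ignored.
If they are many then we measure the overlap on them instead, and their slowness
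compensates for the larger norm. Both theorems are deduced in
Section~\ref{s:applications}.

\section{A transfer result from short times to long times}\label{s:transfer}

Each $P_v$ is a conditional expectation, and hence is an orthogonal projection in
$L^2(\pi)$. This gives the following special case of~\cite[Lemma 1.2]{DGU}.

\begin{lemma}\label{l:psd}
The matrix $P$ is self-adjoint in $L^2(\pi)$, with all eigenvalues in $[0,1]$.
\end{lemma}

Let $\mathbb{H}=\{z\in\mathbb{C}:\operatorname{Re}z>0\}$. For $z\in\mathbb{H}$, define
$P^z$ by replacing each eigenvalue $\lambda$ of $P$ by $\lambda^z$, where $0^z=0$.
This is the usual power of $P$ when $z$ is a positive integer. By Lemma~\ref{l:psd},
the map $z\mapsto P^z$ is analytic on $\mathbb{H}$, and
\begin{equation}\label{contraction}
\sum_{x\in\Omega}\pi(x)\,|P^zf(x)|^2\leq\sum_{x\in\Omega}\pi(x)\,|f(x)|^2
\end{equation}
for all $z\in\mathbb{H}$ and $f\colon\Omega\to\mathbb{C}$. (The sign of the eigenvalues
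matters here: if $\lambda<0$ then no branch of $\lambda^z$ is bounded on $\mathbb{H}$.)

The next lemma is a version of the classical two-constants theorem (see for
example~\cite{ransford}) in which the function is only assumed to be small at integers.

\begin{lemma}\label{l:analytic}
Let $F$ be analytic on $\mathbb{H}$ with $|F|\leq1$, and let $k\leq s$ be positive
integers. Suppose that $|F(t)|\leq e^{-6k}$ for every integer $t\in[s,2s]$. Then
\[ |F(t)|\leq 3\exp\bigl(-k\min\{t/s,\ s/t\}\bigr)\quad\text{ for all real } t>0.\]
\end{lemma}

\begin{proof}
Let $h=\lfloor s/k\rfloor\geq s/(2k)$ and put $t_i=s+ih$ for $i=0,\ldots,k$. These are
integers in $[s,2s]$. The functions
\[ B(z)=\prod_{j=0}^k\frac{z-t_j}{z+t_j},\qquad
   B_i(z)=\prod_{j\neq i}\frac{z-t_j}{z+t_j}\]
have modulus at most $1$ on $\mathbb{H}$, and
$|B_i(t_i)|\geq (h/(4s))^k\,i!\,(k-i)!$. Hence
\[ \sum_{i=0}^k\frac1{|B_i(t_i)|}\leq\frac{(8k)^k\,2^k}{k!}\leq(16e)^k\leq e^{4k}.\]
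So $g=\sum_iF(t_i)B_i/B_i(t_i)$ satisfies $|g|\leq e^{-2k}$ on $\mathbb{H}$.
The function $F-g$ is bounded by $2$ and vanishes at $t_0,\ldots,t_k$. Applying the
Schwarz lemma at each of these zeros in turn gives $|F-g|\leq2|B|$ on $\mathbb{H}$.

Now fix $t>0$ and let $\rho=\min\{t/s,s/t\}$. Then
$\rho_j=\min\{t/t_j,t_j/t\}\geq\rho/2$ for each $j$, and
\[ \frac{|t-t_j|}{t+t_j}=\frac{1-\rho_j}{1+\rho_j}\leq e^{-2\rho_j}\leq e^{-\rho}.\]
Therefore $|F(t)|\leq e^{-2k}+2e^{-k\rho}\leq3e^{-k\rho}$.
\end{proof}

For the rest of this section, fix a set $K\subset V$ of exceptional sites (possibly
empty), let $W=V\setminus K$, and fix a nonempty set $U\subseteq W$. Let $\kappa\geq1$
satisfy $\|D_W\|\leq\kappa$. The \emph{overlap} of two states on $U$ is
\[ R(x,y)=\frac1{|U|}\sum_{v\in U}\mathds{1}(x_v=y_v).\]
A subscript $x$ on $\Pr$, $\E$ or $\Var$ indicates that $X_0=x$. Put
\[ r_t(x)=\E_x R(x,X_t).\]

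We first bound the variance of the overlap at short times. The ingredients are standard:
see~\cite{DGJ,hayes} for the use of matrix norms of $D$, and~\cite[Lemma 2.9]{DP} for a
similar variance calculation.

\begin{lemma}\label{l:short}
For all $x\in\Omega$ and all integers $t\geq0$,
\[ \Var_xR(x,X_t)\leq 2e^{2\kappa t/n}
\left(\frac1{|U|}+\|D\|\sqrt{\frac{|K|}{|U|}}\,\right).\]
\end{lemma}

\begin{proof}
Let $(\widetilde X_t)$ be the chain which starts at $x$ and behaves like the heat-bath
chain, except that it does nothing when a site of $K$ is selected. Denote its transition
matrix by $\widetilde P$.

Couple the two chains by selecting the same site at each step and, if this site lies in
$W$, coupling the two new spins optimally. Let $\delta_t(v)$ be the probability that the
chains disagree at $v$ at time $t$. By the triangle inequality,
$\dtv(\pi_v^y,\pi_v^{y'})\leq\sum_uD(v,u)\mathds{1}(y_u\neq y'_u)$ for all
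$y,y'\in\Omega$. Thus
\[ \delta_{t+1}(v)\leq\delta_t(v)+\frac1n\sum_{u\in W}D(v,u)\,\delta_t(u)
+\frac1n\sum_{u\in K}D(v,u)\quad\text{ for all } v\in W.\]
The Euclidean norm $a_t$ of $(\delta_t(v))_{v\in W}$ therefore satisfies $a_0=0$ and
$a_{t+1}\leq(1+\kappa/n)a_t+\|D\|\sqrt{|K|}/n$. Since $\kappa\geq1$, this gives
$a_t\leq e^{\kappa t/n}\|D\|\sqrt{|K|}$. As $0\leq R\leq1$, the Cauchy--Schwarz
inequality now yields
\begin{equation}\label{freeze}
\E\bigl[(R(x,X_t)-R(x,\widetilde X_t))^2\bigr]
\leq\frac1{|U|}\sum_{v\in U}\delta_t(v)
\leq e^{\kappa t/n}\,\|D\|\sqrt{\frac{|K|}{|U|}} .
\end{equation}

Next, consider functions $g$ on the set of states which agree with $x$ on $K$. For
$u\in W$, let $\nabla g(u)$ be the maximum of $|g(y)-g(y')|$ over pairs of such states
which agree outside $u$. Coupling one step from $y$ and $y'$ as above, we find that
\[ \nabla(\widetilde Pg)(u)\leq\nabla g(u)+\frac1n\sum_{v\in W}D(v,u)\,\nabla g(v).\]
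Hence $\|\nabla(\widetilde Pg)\|\leq(1+\kappa/n)\|\nabla g\|$. Let $g_0=R(x,\cdot)$ and
$g_i=\widetilde P^{\,i}g_0$, and note that $\|\nabla g_0\|^2=1/|U|$.

The sequence $g_{t-i}(\widetilde X_i)$, for $0\leq i\leq t$, is a martingale. One step of
the chain alters at most one site, which is chosen uniformly. So for any function $g$, the
conditional variance of $g(\widetilde X_{i+1})$ given $\widetilde X_i$ is at most
$\|\nabla g\|^2/n$. Summing over the martingale increments gives
\[ \Var R(x,\widetilde X_t)\leq\frac1n\sum_{i=0}^{t-1}\|\nabla g_i\|^2
\leq\frac1{n|U|}\sum_{i=0}^{t-1}\Bigl(1+\frac\kappa n\Bigr)^{2i}
\leq\frac{e^{2\kappa t/n}}{|U|}.\]
Combining this with \eqref{freeze} completes the proof.
\end{proof}

We can now prove the transfer result. It shows that once the chain has mixed from $x$,
the expected overlap $r_t(x)$ is constant to high accuracy, on average over such $x$.

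\begin{lemma}\label{l:transfer}
Suppose that $\kappa\leq n$, and that $k$ is a positive integer with
\begin{equation}\label{smallness}
\frac1{|U|}+\|D\|\sqrt{\frac{|K|}{|U|}}\leq e^{-10k}.
\end{equation}
Let $T$ be a positive integer, and define
\[ G=\{x\in\Omega:\tau_x\leq T\},\qquad
\gamma=\min\Bigl\{\frac k2,\ \frac{k^2n}{8\kappa T}\Bigr\}.\]
Then for every integer $t\in[T,2T]$,
\[ \sum_{x\in G}\pi(x)\,|r_t(x)-r_T(x)|\leq7e^{-\gamma}.\]
\end{lemma}

\begin{proof}
Let $\Phi(x)$ be the unit vector with entries $\mathds{1}(x_v=a)/\sqrt{|U|}$, indexed by
$(v,a)\in U\times S$, and let $\Psi(x)=\Phi(x)\otimes\Phi(x)$. Then
$R(x,y)=\Phi(x)\cdot\Phi(y)$ and $R(x,y)^2=\Psi(x)\cdot\Psi(y)$. For $z\in\mathbb{H}$,
put
\begin{align*}
r_z(x)&=\Phi(x)\cdot(P^z\Phi)(x),\\
\Gamma(z)&=\sum_{x\in\Omega}\pi(x)\bigl(\Psi(x)\cdot(P^z\Psi)(x)-r_z(x)^2\bigr).
\end{align*}
Here $P^z$ acts on each coordinate, and the dot product involves no complex conjugation.
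These functions are analytic in $z$. At a positive integer $t$, the two definitions of
$r_t(x)$ agree, and
\[ \Gamma(t)=\sum_{x\in\Omega}\pi(x)\Var_xR(x,X_t).\]
By the Cauchy--Schwarz inequality and \eqref{contraction},
\begin{equation}\label{rbound}
\sum_{x\in\Omega}\pi(x)\,|r_z(x)|^2\leq\sum_{x\in\Omega}\pi(x)\,\|(P^z\Phi)(x)\|^2\leq1 .
\end{equation}
The same argument applies to $\Psi$, and so $|\Gamma|\leq2$ on $\mathbb{H}$.

Let $s=\lfloor kn/\kappa\rfloor$, so that $s\geq k$ and $s\geq kn/(2\kappa)$.
Lemma~\ref{l:short} and \eqref{smallness} show that $\Gamma(t)\leq2e^{-6k}$ for all
positive integers $t\leq2s$. Applying Lemma~\ref{l:analytic} to $\Gamma/2$ gives
$\Gamma(t)\leq6e^{-ks/t}$ for all integers $t\geq s$. Together these bounds imply that
\begin{equation}\label{longvar}
\Gamma(t)\leq6e^{-2\gamma}\quad\text{ for all integers } t\in[T,2T].
\end{equation}

Finally, let $x\in G$ and $t\geq T$. The distributions $\mu=P^t(x,\cdot)$ and
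$\mu'=P^T(x,\cdot)$ are both within $\frac14$ of $\pi$, so $\dtv(\mu,\mu')\leq\frac12$.
Normalising $\min\{\mu,\mu'\}$ gives a distribution $\nu$ with $\nu\leq2\mu$ and
$\nu\leq2\mu'$. For any real function $g$ we have
\[ (\E_\nu g-\E_\mu g)^2\leq\E_\nu\bigl[(g-\E_\mu g)^2\bigr]\leq2\Var_\mu g,\]
and similarly for $\mu'$. Taking $g=R(x,\cdot)$ shows that
\[ (r_t(x)-r_T(x))^2\leq4\Var_xR(x,X_t)+4\Var_xR(x,X_T).\]
By the Cauchy--Schwarz inequality and \eqref{longvar}, the sum in the statement is at most
$\sqrt{4\Gamma(t)+4\Gamma(T)}\leq\sqrt{48}\,e^{-\gamma}$, as required.
\end{proof}

\section{A bound on influences in the Potts model}\label{s:influence}

In this section $\pi$ is the Potts model \eqref{potts}. Define the \emph{activity} of a
site $v$ by
\[ \alpha_v=\sum_{x\in\Omega}\pi(x)\bigl(1-\pi_v^x(x_v)\bigr).\]
This is the probability, in equilibrium, that an update at $v$ changes the spin.
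It is known that vertices of high degree can slow down the Potts dynamics; see for
example~\cite{BG}. With arbitrary couplings the degree carries little information, and we
use the following estimate instead.

\begin{theorem}\label{t:influence}
Let $\beta\in(0,1]$. If $\alpha_v\geq\beta$ for every site $v$ in a nonempty set
$W\subseteq V$, then
\[ \|D_W\|\leq120\,q\ln(2q/\beta).\]
\end{theorem}

The proof is by comparison with independent bond percolation. We show that an active site
is unlikely to lie on a cycle of a suitably thinned percolation, and that this limits the
spectral radius of the matrix of edge probabilities.

Fix a site $v$. For $C\subseteq V\setminus\{v\}$ let $h(C)=\sum_{u\in C}J_{uv}$.
Given a graph $\omega$ with vertex set $V\setminus\{v\}$, define
\[ Y_v(\omega)=\Bigl(\sum_Ch(C)^2\Bigr)^{1/2},\]
where $C$ runs over the connected components of $\omega$. Adding an edge to $\omega$ cannot
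decrease $Y_v(\omega)$.

\begin{lemma}\label{l:activity}
Let $\omega$ be the random graph on $V\setminus\{v\}$ which contains each pair $e$
independently with probability $(1-e^{-J_e})/q$. Then
\[ \alpha_v\leq q\,\E\exp(-Y_v(\omega)/q).\]
\end{lemma}

\begin{proof}
For $\sigma\in S^{V\setminus\{v\}}$, let $w(\sigma)$ be the weight in \eqref{potts} with
all pairs containing $v$ omitted. Let $H_a(\sigma)=\sum_uJ_{uv}\mathds{1}(\sigma_u=a)$ for
$a\in S$, and let $Z=\sum_ae^{H_a}$. Under $\pi$, the spins outside $v$ have distribution
proportional to $wZ$. Given these spins, the spin at $v$ equals $a$ with probability
$e^{H_a}/Z$. For distinct $a,a'\in S$ we have $Z\geq2e^{(H_a+H_{a'})/2}$. Using the
symmetry between the spins, it follows that
\begin{equation}\label{cavity}
\alpha_v=\frac{\sum_\sigma w\sum_{a\neq a'}e^{H_a+H_{a'}}/Z}{\sum_\sigma wZ}
\leq\frac{q-1}2\cdot\frac{\sum_\sigma w\,e^{(H_1+H_2)/2}}{\sum_\sigma w\,e^{H_1}} .
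\end{equation}

We apply the Fortuin--Kasteleyn expansion (see~\cite{ES}) to both sums. Write the factor
of $w(\sigma)$ belonging to $e=\{u,u'\}$ as
$1+(e^{J_e}-1)\mathds{1}(\sigma_u=\sigma_{u'})$, and multiply out. This gives
\begin{align*}
\sum_\sigma w\,e^{H_1}
 &=\sum_\omega\ \prod_{e\in\omega}(e^{J_e}-1)\prod_C\bigl(q-1+e^{h(C)}\bigr),\\
\sum_\sigma w\,e^{(H_1+H_2)/2}
 &=\sum_\omega\ \prod_{e\in\omega}(e^{J_e}-1)\prod_C\bigl(q-2+2e^{h(C)/2}\bigr),
\end{align*}
where $\omega$ runs over all graphs on $V\setminus\{v\}$ and $C$ over the components of
$\omega$. Let $\varphi$ be the distribution on graphs which is proportional to the
summand in the first line. Then \eqref{cavity} becomes
\begin{equation}\label{fk}
\alpha_v\leq\frac{q-1}2\,\E_\varphi\prod_Cg(h(C)),\qquad\text{where }\
g(h)=\frac{q-2+2e^{h/2}}{q-1+e^h}.
\end{equation}

For $h\geq0$ we have $q-2+2e^{h/2}\leq qe^{h/2}$. Since $2/q\leq1$, Bernoulli's inequality
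gives
\[ \frac1{g(h)}=1+\frac{(e^{h/2}-1)^2}{q-2+2e^{h/2}}
\geq1+\frac2q\bigl(\cosh(h/2)-1\bigr)\geq\cosh(h/2)^{2/q}.\]
The function $y\mapsto\ln\cosh\sqrt y$ is concave on $[0,\infty)$ and vanishes at $0$, so
it is subadditive. Therefore
\begin{equation}\label{cosh}
\prod_Cg(h(C))\leq\cosh\bigl(Y_v(\omega)/2\bigr)^{-2/q}\leq2\exp(-Y_v(\omega)/q).
\end{equation}

It remains to replace $\varphi$ by the product distribution. For $\xi,\xi'\geq1$,
\[ q(q-1+\xi\xi')-(q-1+\xi)(q-1+\xi')=(q-1)(\xi-1)(\xi'-1)\geq0 .\]
Hence adding an edge $e$ multiplies $\varphi(\omega)$ by at least $(e^{J_e}-1)/q$, whether
or not it merges two components. So the conditional probability under $\varphi$ that $e$ is
present, given the status of all other pairs, is at least
\[ \frac{e^{J_e}-1}{q+e^{J_e}-1}\geq\frac{1-e^{-J_e}}q .\]
Revealing the pairs one at a time, we see that $\varphi$ stochastically dominates the
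product distribution in the statement. The right side of \eqref{cosh} is decreasing in
$\omega$, so the lemma follows from \eqref{fk}.
\end{proof}

Let $p=(p_{uv})$ be a symmetric matrix indexed by $V$, with entries in $[0,1]$ and zero
diagonal. In \emph{doubled percolation} with matrix $p$, each pair $\{u,v\}$ is joined by
two parallel edges, and each of these is open with probability $p_{uv}$, all
independently. Let $\mathcal{C}_v$ be the event that $v$ lies on an open cycle, where two
open parallel edges count as a cycle. Equivalently, some component of the open graph on
$V\setminus\{v\}$ is joined to $v$ by at least two open edges.

We will use the inequality of van den Berg and Kesten~\cite{BK}: in independent
percolation, the probability that several increasing events are witnessed by pairwise
disjoint sets of open edges is at most the product of their probabilities. The idea of
applying it after splitting a cluster into edge-disjoint pieces is taken from
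Hutchcroft~\cite{hutchcroft}.

\begin{lemma}\label{l:cycles}
In doubled percolation with matrix $p$, suppose that $\Pr(\mathcal{C}_v)\leq\frac12$ for
all $v$ in a nonempty set $W$. Then the principal submatrix $p_W$ satisfies
$\|p_W\|\leq6$.
\end{lemma}

\begin{proof}
Let $\chi(u,y)$ be the probability that the sites $u$ and $y$ are joined by an open path,
with $\chi(u,u)=1$. Fix $v\in W$ and $y\in V$. Let $N$ be the number of open edges $e$
at $v$ whose other end is joined to $y$ by an open path (possibly empty) which avoids $e$.
A path uses at most one of the two edges between $u$ and $v$, and the existence of an
open path avoiding $e$ is independent of the status of $e$. Hence
\begin{equation}\label{EN}
\E N\geq\sum_{u\in V}p_{vu}\,\chi(u,y).
\end{equation}

We claim that if $N\geq3j+1$ for an integer $j\geq0$, then there exist an open path from
$v$ to $y$ and $j$ open cycles through $v$, all pairwise edge-disjoint. The proof uses a
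well-known fact: in a connected graph, any list of vertices of even length (with
repetitions allowed) can be split into pairs which are joined by edge-disjoint paths.
Indeed, choose the pairs and paths so as to minimise the total length. If two paths shared
an edge then we could remove that edge from both and re-pair their ends, reducing the total.

For each component $C$ of the open graph on $V\setminus\{v\}$, let $n_C$ be the number of
open edges from $v$ to $C$. An edge counted by $N$ leads either to the component
containing $y$, or to a component with $n_C\geq2$. Also, since $N\geq1$, the sites $v$ and
$y$ are connected.

If $y\notin C$ and $n_C\geq2$, then pairing the ends in $C$ of the edges from $v$ gives
$\lfloor n_C/2\rfloor\geq n_C/3$ edge-disjoint cycles through $v$. If $y\in C$ then
$n_C\geq1$. In this case we discard one of the $n_C$ edges if $n_C$ is even, and add $y$ to
the list of ends. Pairing now gives a path from $v$ to $y$, together with
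$\lfloor(n_C-1)/2\rfloor\geq(n_C-2)/3$ cycles. (If $y=v$ then this second case does not
arise, and we use the empty path.) Altogether there are at least $(N-2)/3>j-1$ cycles,
proving the claim.

By the van den Berg--Kesten inequality, $\Pr(N\geq3j+1)\leq2^{-j}\chi(v,y)$. So
\[ \E N\leq3\sum_{j\geq0}\Pr(N\geq3j+1)\leq6\,\chi(v,y).\]
Let $m(u)=\sum_y\chi(u,y)\geq1$. Combining the last bound with \eqref{EN} and summing over
$y$, we obtain $\sum_{u\in W}p_{vu}\,m(u)\leq6\,m(v)$ for all $v\in W$. Thus the
nonnegative matrix $p_W$ has spectral radius at most $6$. Since $p_W$ is symmetric, its
norm equals its spectral radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:influence}]
Let $b=\ln(2q/\beta)>1$ and $L=\lceil4b\rceil\leq5b$. Consider doubled percolation with
\[ p_{uv}=\frac{1-e^{-J_{uv}}}{2qL}.\]
Fix $v\in W$, and let $\omega$ be the random graph of Lemma~\ref{l:activity}. That lemma
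gives
\[ 2e^{-b}=\beta/q\leq\Pr(Y_v(\omega)\leq qb)+e^{-b},\]
so $\Pr(Y_v(\omega)\leq qb)\geq e^{-b}$.

Let $\omega'$ be the open graph on $V\setminus\{v\}$ in the doubled percolation. In the
union of $L$ independent copies of $\omega'$, each pair $e$ is joined independently, with
probability at most $(1-e^{-J_e})/q$. Since $Y_v$ is increasing, the union has
$Y_v\leq qb$ with probability at least $e^{-b}$, and in that event every copy has
$Y_v\leq qb$. Therefore
\[ \Pr(Y_v(\omega')\leq qb)\geq e^{-b/L}\geq\tfrac34 .\]
For each component $C$ of $\omega'$, the probabilities of the edges from $v$ to $C$ sum to
at most $h(C)/(qL)$. Hence $\Pr(\mathcal{C}_v\mid\omega')\leq Y_v(\omega')^2/(qL)^2$, which
is at most $\frac1{16}$ when $Y_v(\omega')\leq qb$. It follows that
$\Pr(\mathcal{C}_v)\leq\frac12$, and so $\|p_W\|\leq6$ by Lemma~\ref{l:cycles}.

Finally, changing the spin at $u$ multiplies each conditional probability at $v$ by at least
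$e^{-2J_{uv}}$. So $D(v,u)\leq1-e^{-2J_{uv}}\leq4qL\,p_{uv}$, and
$\|D_W\|\leq24qL\leq120\,qb$, completing the proof.
\end{proof}

\section{Two applications}\label{s:applications}

In each application we play Lemma~\ref{l:transfer} against a lower bound on how much the
expected overlap changes. We write $\ell=\ln n$.

\subsection{Application: spin systems with bounded influence}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Take $K=\emptyset$ and $U=V$, and let $\theta=\tau/n$. Write $\pi_v$ for the marginal of
$\pi$ at $v$, and let
\[ \delta=\frac1n\sum_{v\in V}\Bigl(1-\sum_{a\in S}\pi_v(a)^2\Bigr).\]
Choose $x^*\in\Omega$ so that $x^*_v$ minimises $\pi_v$ for each $v$. Then
$\pi_v(x_v^*)$ is at most $\frac12$, and is also at most
$1-\max_a\pi_v(a)\leq1-\sum_a\pi_v(a)^2$. Hence
\begin{equation}\label{farstate}
\E_\pi R(x^*,\cdot)\leq\min\{\tfrac12,\ \delta\}.
\end{equation}
By Markov's inequality, $R(x^*,\cdot)\geq\frac34$ has probability at most $\frac23$ under
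$\pi$. But this event is certain at all times $t\leq n/4$ for the chain started at $x^*$.
Therefore $\theta>\frac14$. By taking $c$ small, we may thus assume that $n$ is large, that
$\kappa\leq\ell^2\leq n$ and that $\theta\leq\ell/4$.

The number of sites which are not selected in the first $\tau$ steps has mean
$n(1-1/n)^\tau\geq ne^{-2\theta}\geq\sqrt n$. Its variance is at most its mean, as it is a
sum of negatively correlated indicators. By Chebyshev's inequality, the chain started at
$x^*$ satisfies $R(x^*,X_\tau)\geq e^{-2\theta}/2$ with probability at least $\frac34$.
So this event has probability at least $\frac12$ under $\pi$, and \eqref{farstate} gives
\begin{equation}\label{delta}
\delta\geq\tfrac14e^{-2\theta}.
\end{equation}

Let $\bar r_t=\sum_x\pi(x)r_t(x)$ and $f_{v,a}(x)=\mathds{1}(x_v=a)-\pi_v(a)$. By the
spectral theorem,
\[ \bar r_t-(1-\delta)=\frac1n\sum_{v,a}\langle f_{v,a},P^tf_{v,a}\rangle_\pi
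=\delta\sum_\lambda\nu(\lambda)\,\lambda^t\]
for a probability distribution $\nu$ on the eigenvalues $\lambda\neq1$ of $P$. Since $P_u$
fixes $f_{v,a}$ for $u\neq v$, while $P_v$ is positive semidefinite, the mean of $\nu$ is at
least $1-1/n$. By Lemma~\ref{l:psd} and Jensen's inequality,
$\sum_\lambda\nu(\lambda)\lambda^\tau\geq e^{-2\theta}$.

Every eigenvalue $\lambda\neq1$ satisfies $\lambda^\tau\leq\frac12$. (Evaluate
$P^\tau f=\lambda^\tau f$ at a state where $|f|$ is largest, and use $\E_\pi f=0$.)
Therefore, by \eqref{delta},
\[ \bar r_\tau-\bar r_{2\tau}\geq\tfrac12\,\delta\,e^{-2\theta}\geq\tfrac18e^{-4\theta}.\]
Now apply Lemma~\ref{l:transfer} with $k=\lfloor\ell/10\rfloor$ and $T=\tau$, so that
$G=\Omega$. We obtain $e^{-4\theta}\leq56e^{-\gamma}$. Since $\theta>\frac14$, this implies
that
\[ \min\Bigl\{\frac k2,\ \frac{k^2}{8\kappa\theta}\Bigr\}=\gamma\leq4\theta+5\leq24\theta.\]
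Hence $\theta\geq k/(48\sqrt\kappa)$, which proves the theorem.
\end{proof}

\subsection{Application: the ferromagnetic Potts model}

Here the overlap is averaged only over those initial states from which the chain has
mixed, so Jensen's inequality is not available. We replace it by a second use of
Lemma~\ref{l:analytic}, this time from long times back to short times.

\begin{proof}[Proof of Theorem~\ref{t:potts}]
Let $Q=q\ln q>1$, and let $c\in(0,1]$ be a constant to be chosen. Put
\[ T=\lfloor c\,n\ell/\sqrt Q\rfloor,\qquad\theta=T/n,\qquad
G=\{x\in\Omega:\tau_x\leq T\}.\]
We suppose that $\pi(G)>\varepsilon$ and derive a contradiction.

Every spin is uniformly distributed under $\pi$. So for all $x\in G$ and $v\in V$,
\begin{equation}\label{moved}
\Pr\nolimits_x\bigl(X_T(v)\neq x_v\bigr)\geq1-\tfrac1q-\tfrac14\geq\tfrac14 .
\end{equation}
On the other hand, each step of the stationary chain changes the spin at $v$ with
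probability $\alpha_v/n$. Hence, for all integers $t\geq0$,
\begin{equation}\label{slow}
\sum_{x\in\Omega}\pi(x)\Pr\nolimits_x\bigl(X_t(v)\neq x_v\bigr)\leq\frac{\alpha_vt}n .
\end{equation}
Comparing these bounds at $t=T$ shows that
\begin{equation}\label{active}
\alpha_v\theta>\varepsilon/4\quad\text{ for all } v\in V.
\end{equation}
In particular $\varepsilon/4<\theta\leq c\ell/\sqrt Q$. Thus $Q\leq(4\ell/\varepsilon)^2$,
and by choosing $c$ small we can force $n$ to exceed any given function of $\varepsilon$.
Below, ``for large $n$'' always refers to a threshold which depends only on $\varepsilon$.
By \eqref{active} we may apply Theorem~\ref{t:influence} to the whole of $V$ with
$\beta=\varepsilon/(4\ell)$. This gives $\|D\|\leq\ell^3$ for large $n$.

\medskip

We now choose the sets $K$ and $U$. For $j\geq0$ let
\[ V_j=\{v\in V:\alpha_v\leq16^{-j}\},\qquad\eta_j=2^{-j-2}.\]
Then $V_0=V$, and $V_j$ is eventually empty, by \eqref{active}. Fix the least $j\geq0$
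such that $|V_{j+1}|\leq n^{-\eta_j}|V_j|$. Since $\sum_i\eta_i=\frac12$, the minimality
of $j$ implies that $|V_j|\geq\sqrt n$. As $V_j$ is nonempty, \eqref{active} gives
\begin{equation}\label{level}
16^j<4\theta/\varepsilon\leq4\ell/\varepsilon .
\end{equation}
Therefore $\eta_j\ell\geq\frac14(\varepsilon/4)^{1/4}\ell^{3/4}$.

Take $K=V_{j+1}$, $W=V\setminus K$ and $U=V_j\setminus K$. For large $n$ we have
$|U|\geq|V_j|/2$, and
\[ \frac1{|U|}+\|D\|\sqrt{\frac{|K|}{|U|}}
\leq2n^{-1/2}+\sqrt2\,\ell^3n^{-\eta_j/2}\leq n^{-\eta_j/4}.\]
So for large $n$, condition \eqref{smallness} holds with the positive integer
\[ k=\lfloor\eta_j\ell/40\rfloor\geq2^{-j}\ell/200 .\]
Every site of $W$ has activity at least $16^{-j-1}$, so Theorem~\ref{t:influence} gives
\[ \|D_W\|\leq120\,q\ln\bigl(2q\cdot16^{j+1}\bigr)\leq720(j+1)Q .\]
Let $\kappa=720(j+1)Q$, and note that $\kappa\leq n$ for large $n$. Thus
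Lemma~\ref{l:transfer} applies. Since $\ell\geq\theta\sqrt Q/c$, we have
\[ \frac k2\geq\frac{2^{-j}\theta}{400\,c},\qquad
\frac{k^2}{8\kappa\theta}\geq\frac{4^{-j}\theta}{3\cdot10^8\,(j+1)\,c^2}.\]
Writing $M=1/(3\cdot10^8c)$ and using \eqref{level}, we conclude that the exponent $\gamma$
of Lemma~\ref{l:transfer} satisfies
\begin{equation}\label{gamma}
\gamma\geq M\theta\,16^{-j}\geq M\varepsilon/4 .
\end{equation}
We take $c$ small enough that $M\varepsilon/4\geq14$.

\medskip

With $r_z(x)$ as in the proof of Lemma~\ref{l:transfer}, define
\[ F(z)=\frac12\sum_{x\in G}\pi(x)\bigl(r_z(x)-r_T(x)\bigr).\]
This function is analytic on $\mathbb{H}$, and $|F|\leq1$ by \eqref{rbound}. Let
$k'=\lfloor\gamma/7\rfloor\geq\gamma/14$. By Lemma~\ref{l:transfer},
\[ |F(t)|\leq\tfrac72e^{-\gamma}\leq e^{-6k'}\quad\text{ for all integers } t\in[T,2T].\]
Also $k'\leq\ell\leq\varepsilon n/4<T$ for large $n$, so Lemma~\ref{l:analytic} applies to
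$F$, with $k'$ and $T$ in place of $k$ and $s$.

Consider the time $t_*=\lfloor\varepsilon n16^j/8\rfloor$. By \eqref{level} we have
$t_*<T$, while $t_*/T\geq\varepsilon16^j/(16\theta)$ for large $n$. Lemma~\ref{l:analytic}
and \eqref{gamma} now give
\begin{equation}\label{upper}
|F(t_*)|\leq3\exp(-k't_*/T)\leq3\exp(-M\varepsilon/224).
\end{equation}
However, averaging \eqref{moved} and \eqref{slow} over $v\in U\subseteq V_j$ shows that
\begin{align*}
2F(t_*)&=\sum_{x\in G}\pi(x)\bigl(1-r_T(x)\bigr)
 -\sum_{x\in G}\pi(x)\bigl(1-r_{t_*}(x)\bigr)\\
&\geq\frac{\pi(G)}4-\frac{16^{-j}\,t_*}n\geq\frac\varepsilon8 .
\end{align*}
This contradicts \eqref{upper} once $c$ is sufficiently small in terms of $\varepsilon$.
Hence $\pi(G)\leq\varepsilon$, as required. The bound on $\tau$ follows by taking
$\varepsilon=\frac12$.
\end{proof}

\subsection{Possible generalisations}

Theorem~\ref{t:potts} determines, for each fixed $q$, the order of the smallest mixing time
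over all graphs and all nonnegative couplings. It does not determine the constant. We do not
know whether the factor $\sqrt{q\ln q}$ can be removed, or whether the bound
$\tau\geq(\frac12-o(1))\,n\ln n$ of~\cite{DP} remains true when $q\geq3$.

The proof of Theorem~\ref{t:potts} uses only two properties of the Potts model beyond
positivity: the single-site marginals are uniform, and Theorem~\ref{t:influence} holds.
The same conclusion therefore follows for any strictly positive distribution with these two
properties. Our proof of Lemma~\ref{l:activity} needs both nonnegative couplings and the
symmetry between spins, so it does not cover antiferromagnetic couplings or external fields.
Theorem~\ref{t:general} does apply to those models, with a bound which depends on $\|D\|$.

\end{document}
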